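# The MultiCounter under Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The MultiCounter of Alistarh, Brown, Kopinsky, Li and Nadiradze spreads the increments of $n$ threads over $n$ atomic counters by the two-choice rule. They bound the error of a read by $O(n\log^2 n)$, assuming an oblivious scheduler. We remove this assumption and lower the error to $O(n\log n)$.

Against a weak adaptive adversary, the unmodified algorithm has expected error $O(n\log n)$. Against a strong adaptive adversary, the same bound holds in expectation and with high probability if a read returns the median of $\Theta(\log n)$ successive probes. Increments are unchanged. The bounds apply to a read linearized at any fixed time, however late, or anywhere among the first $2^n$ increments.

We also prove lower bounds, for the original increment with ties going to the first sample and for reads that only probe the counters. Every such read with at most $\sqrt n$ probes can be forced into error $\Omega(n\log n)$ by a weak adversary. Against a strong adversary, reaching that error takes $\Omega(\log n)$ probes.

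## 1 Introduction

Suppose that $n$ threads count events using an array of $n$ atomic counters. A thread records an event by reading two random counters and adding one to the counter that looked smaller. It estimates the total by reading one random counter and multiplying by $n$. This is the *MultiCounter* of Alistarh et al. [1]. Their main theorem says that the estimate is within $O(n\log^2 n)$ of the true count, in expectation and with high probability, provided that the schedule is fixed before any coin is flipped.

In a real machine, the delay of a thread can depend on the location it accesses, and hence on its coins. It is therefore natural to let the scheduler adapt to the execution. Three difficulties arise.

- The analysis in [1] treats the samples of an increment as fresh at the moment of its update. An adaptive scheduler already knows the samples when it decides which update comes next.
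- The counters do not all stay close together. The scheduler can suspend $\Theta(n)$ increments aimed at one counter and release them at once, leaving that counter $\Theta(n)$ above the average.
- A scheduler that sees which counter a reader has chosen can stall the reader and attack that very counter.

**Contribution.** We determine the accuracy that survives these attacks. A *strong* adversary sees all past coin flips. A *weak* adversary sees them too, but cannot separate a coin flip from the thread's next memory access. Our upper bounds concern reads linearized in any fixed set of at most $2^n$ times.

- The unmodified MultiCounter has expected error $O(n\log n)$ against a weak adversary. Against a strong adversary it has expected error $O(n\log n)$ amortized per operation, over executions of up to $2^n$ operations.
- If a read takes the median of $K$ successive probes, its error against a strong adversary is $O(n\log n+n^2e^{-K/32})$. This holds in expectation and with probability at least $1-e^{-K/32}-e^{-n}$.
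- Both terms are necessary, up to the constant in the exponent. Keep the original increment, with ties going to the first sample, and allow any read procedure that only probes $K\le\sqrt n$ counters. Then a weak adversary can force expected error $\Omega(n\log n)$, and a strong one can force $n^2e^{-O(K)}$.

The expectation bound of [1] thus improves in both the error and the adversary, with no change to the algorithm. Our high-probability bound uses the longer read. Against a strong adversary this change is unavoidable, since one probe allows error $\Omega(n^2)$.

**Techniques.** We track the total excess of the $k$ largest counters, for all $k$ at once, and compare it with a concave barrier of height about $n\log(1+\min(k,n-k))$. Where the excess touches a multiple of the barrier, the curvature of the barrier forces a gap in the sorted counter values. Few comparisons across this gap can go wrong, however they are scheduled. It follows that a large imbalance must have been even larger a little earlier, which is impossible in a process that starts balanced.

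The median needs a separate argument, because a strong adversary can corrupt every probe. Inflating a freshly drawn counter takes time, and during that time the true count advances. Each inflated probe therefore removes a constant fraction of the error that the adversary is trying to create.

## 2 Related Work

**Randomized Load Balancing.** The two-choice process was analyzed by Azar et al. [3], and for arbitrarily many balls by Berenbrink et al. [5]. Peres, Talwar and Wieder [10] developed the two-sided exponential potential on which [1] builds. We use that potential only in Lemma 7.2. Partial sums of sorted loads are familiar from the majorization arguments of [3, 5, 10], and Talwar and Wieder [12] bound the present load by looking back over a window. Allocation in batches is treated in [4, 8].

The closest results with an adaptive adversary are due to Nadiradze [9] and to Los and Sauerwald [7]. Suppose the adversary may reverse comparisons between loads that differ by at most $g$. Then the maximum exceeds the average by $O(g\log(ng))$ [9], and in fact by $O(g+\log n)$ [7]. If reported loads are at most $n$ allocations old, the excess is $O(\log n/\log\log n)$ [7].

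These models limit the noise or the delay of every operation. In ours, delays are unbounded and a comparison can be wrong by $\Theta(n)$. Taking $g=\Theta(n)$ would give a counter error of order $n^2$.

**Relaxed Data Structures.** The first version of [1] states an $O(m\log m)$ bound for $m\ge Cn$ counters, where $C$ is a large constant. The revised version gives $O(n\log^2n)$ for $m=n$. Both assume an oblivious adversary. We borrow from [1] the observation that the number of threads limits how many long operations can finish in a window.

Aspnes and Censor [2] study approximate counting against a strong adversary in a different setting, with read/write registers and multiplicative error. Our adversaries are those of Golab, Higham and Woelfel [6]. Comparing a returned value with the range of counts during the operation is in the spirit of intermediate value linearizability [11]. Taking a median of samples is a standard device, although the usual proof needs most samples to be accurate. We know of no earlier analysis of the MultiCounter under an adaptive scheduler.

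## 3 System Model

**Asynchronous Shared Memory.** There are $n$ threads and $n$ shared counters, initially zero. Each counter supports atomic read and fetch-and-increment. A thread runs one operation at a time, and an operation lasts from its first step to its last. We assume $n\ge64$.

**The Adaptive Adversarial Scheduler.** The adversary chooses which operations the threads run and how their steps interleave. It may use private randomness, and it may leave threads idle or stall them forever.

A *strong* adversary knows the whole past, including all coin flips made so far. A *weak* adversary is a strong adversary that must follow each coin flip immediately by the same thread's next shared-memory step. An oblivious adversary may be regarded as weak, since coins that it never sees can be flipped just before they are used.

**Time.** We call the fetch-and-increment step of an increment its *commit*. The *time* is the number of commits so far, so it equals the true count.

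## 4 The MultiCounter Algorithm

**Description.** Algorithm 1 keeps the increment of [1] and gives the read a parameter $K$. The original read is $\mathsf{Read}_1$. One iteration of the loop is a *probe*. Each index is drawn only after the previous probe has finished, and the analysis depends on this.

**Algorithm 1.** The MultiCounter with $K$ probes per read.

```
Shared: Counters[1..n]

function Increment()
    (i, j) <- two independent uniform indices in 1..n
    v <- Counters[i].read()
    w <- Counters[j].read()
    if v <= w then Counters[i].increment()
              else Counters[j].increment()

function Read_K()
    for l = 1..K
        i   <- uniform index in 1..n
        v_l <- Counters[i].read()
    return n * (the ceil(K/2)-th smallest of v_1, ..., v_K)
```

The upper bounds hold for any tie-breaking rule. The lower bounds use the rule shown.

**Relation to Load Balancing.** We call the value of a counter its *load*. The indices $i,j$ are the *samples* of an increment, and the counter it updates is its *target*. When increments do not overlap, the loads follow the sequential two-choice process.

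## 5 Distributional Linearizability

Distributional linearizability [1] maps a concurrent execution to a relaxed sequential one, preserving outputs and the order of non-overlapping operations. Each operation is charged for its deviation from the specification, so each schedule induces a distribution of costs. In our setting the schedule is random, and we fix the adversary instead.

We linearize an increment at its commit. Suppose a read starts at time $a$, ends at time $b$ and returns $V$. We linearize it at the time in $[a,b]$ closest to $V$, so its cost is
$$\mathrm{err}=\operatorname{dist}(V,[a,b]).$$
Every linearization point lies inside its operation, so the order of non-overlapping operations is respected. Any other linearization places between $a$ and $b+n$ increments before the read. Our lower bounds therefore hold for all linearizations, up to an additive $n$.

As in the analysis of [1], we bound the distribution of the cost of each read. We do not claim that different reads have independent costs, or that the linearization is strong in the sense of [6].

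## 6 Analysis of the MultiCounter

This section establishes our main theorem.

**Theorem 6.1.** *Consider $n$ threads and $n$ counters. Fix a set $\mathcal T$ of at most $2^n$ times and an integer $r$. Let $X$ be the error of the $r$-th operation to start, if that operation is a completed read linearized at a time in $\mathcal T$. Otherwise let $X=0$.*

*(a) With $\mathsf{Read}_K$ and a strong adversary,*
$$X=O\big(n\log n+n^2e^{-K/32}\big)$$
*in expectation, and with probability at least $1-e^{-K/32}-e^{-n}$. In particular, for $c\ge1$ and $K=\lceil32c\ln n\rceil$, we have $X=O(n\log n)$ in expectation and with probability at least $1-n^{-c}-e^{-n}$.*

*(b) With the original read and a weak adversary, $\mathbb E[X]=O(n\log n)$.*

*(c) With the original read and a strong adversary, fix $T\le2^n$. The reads that finish before the $(T+1)$-st operation starts have expected total error $O(Tn\log n)$.*

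The hidden constants are absolute. Taking $\mathcal T=\{t\}$ gives a bound independent of $t$, as in [1]. Some restriction on time is needed, because an adaptive adversary could otherwise wait for a very long run of increments that all sample $(1,1)$ and start the read only then.

### 6.1 Modeling the Concurrent Process

Number the increments in the order in which they start, and let $(I_u,J_u)$ be the samples of increment $u$. These pairs are independent and uniform, and we regard the whole sequence as drawn in advance. Since at most $n$ operations are in progress,
$$\text{at time } t,\text{ between } t \text{ and } t+n \text{ increments have started.}\tag{1}$$
Let $x_i(t)$ be the load of counter $i$ at time $t$, and let $y_i(t)=x_i(t)-t/n$ be its *excess*. The excesses sum to zero. For a set $S$ of counters, write $y_S=\sum_{i\in S}y_i$.

**Discussion.** By withholding commits, the adversary can lift $k$ counters about $n/k$ above the average. Lifting a larger group takes less time. The adversary can therefore lift groups of sizes $1,4,16,\dots$ before the first group has fallen back, which gives the top $k$ counters an excess of order $n\log k$. Section 7.3 makes this precise. The next theorem says that nothing worse is possible.

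**Theorem 6.2.** *There is an absolute constant $C_0$ such that the following holds for every strong adversary, every time $t$ and every $\lambda\ge1$. With probability at least $1-e^{-\lambda n}$, all sets $S$ of counters satisfy*
$$|y_S(t)|\le C_0\lambda\, n\ln(1+|S|).$$

Here and below, a bound at a time that the execution never reaches is considered to hold.

### 6.2 Notation and Background

Let $F_k(y)$ be the sum of the $k$ largest entries of $y$. For $1\le k\le n-1$, write $\kappa=\min(k,n-k)$ and $q=\lfloor\kappa/4\rfloor$. The barrier is
$$B(z)=n\ln\frac{(z+1)(n-z+1)}{n+1}=n\ln\Big(1+\frac{z(n-z)}{n+1}\Big),\qquad 0\le z\le n.$$
It is concave, symmetric about $n/2$, and zero at both ends. Moreover,
$$\frac n4\le B(k)\le n\ln(1+\kappa)\le n\kappa,\qquad -B''(z)\ge\frac{n}{(\min(z,n-z)+1)^2}.\tag{2}$$
Define the *imbalance* of a vector with sum zero by
$$\|y\|=\max_{1\le k\le n-1}F_k(y)/B(k).$$
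Applying the definition to $S$ and to its complement gives $|y_S|\le\|y\|B(|S|)$. In particular,
$$|y_i|\le n\|y\|,\qquad \sum_i (y_i)_+=\sum_i(-y_i)_+\le\|y\|\,n\ln n.\tag{3}$$

We use three standard inequalities.

- *Bernstein.* A binomial variable with variance at most $\sigma^2$ exceeds its mean by $z$ with probability at most $\exp(-z^2/(2\sigma^2+2z/3))$.
- *Azuma–Hoeffding.* If each of $K$ indicators has conditional mean at most $p$ given the earlier ones, their sum reaches $(p+\delta)K$ with probability at most $e^{-2\delta^2K}$.
- *Ville.* A nonnegative supermartingale started at $M_0$ ever reaches $z$ with probability at most $M_0/z$.

### 6.3 Separation and Sampling Bounds

We first show that the sorted loads drop noticeably just after the rank at which the imbalance is attained.

**Lemma 6.3.** *Let $y_1\ge\dots\ge y_n$ have sum zero, and suppose $F_k(y)=\|y\|B(k)$ for some $1\le k\le n-1$. Then*
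$$y_k-y_{k+q+1}\ge\frac{\|y\|\,n}{128\kappa}.$$

*Proof.* We have $k+q+1\le n$, and $F_j\le\|y\|B(j)$ for all $0\le j\le n$. By concavity,
$$y_k=F_k-F_{k-1}\ge\|y\|\big(B(k)-B(k-1)\big)\ge\|y\|B'(k).$$
On $[k,k+q+1]$ we have $\min(z,n-z)+1\le\kappa+q+2\le4\kappa$. Taylor's theorem and (2) give
$$y_{k+q+1}\le\frac{F_{k+q+1}-F_k}{q+1}\le\|y\|\frac{B(k+q+1)-B(k)}{q+1}\le\|y\|\Big(B'(k)-\frac{(q+1)n}{32\kappa^2}\Big).$$
Subtract, and use $q+1\ge\kappa/4$. ∎

Next we isolate what is needed from the samples. Given a time $s$, a rank $k$ and a real $\lambda\ge2^{19}$, set
$$D=\Big\lceil\frac{\lambda n^2}{2^{11}\kappa}\Big\rceil,\qquad W=\frac{\kappa D}{n},\qquad a=\max(s-D,0).$$
Thus $D$ is a window length, and $W$ is the fair share of $\kappa$ counters in such a window. We have
$$256n\le\lambda n/2^{11}\le W\le\lambda n/2^{10}.\tag{4}$$
Call $(s,k,\lambda)$ *typical* if the pairs $(I_u,J_u)$ with $a<u\le s$ satisfy two conditions.

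(i) For every set $A$ of $k+q$ counters, at most $\big(\frac{k+q}{n}\big)^2(s-a)+W/20$ pairs have both entries in $A$.

(ii) For every set $U$ of counters, at most $4|U|D/n+W/100$ pairs have an entry in $U$.

Neither condition involves the schedule.

**Lemma 6.4.** *A fixed triple $(s,k,\lambda)$ fails to be typical with probability at most $2^{n+1}\exp(-\lambda n/2^{22})$.*

*Proof.* For a fixed $A$, the count in (i) is binomial with at most $D$ trials and success probability $p=((k+q)/n)^2$. If $k\le n/2$ then $p\le2\kappa/n$, and otherwise $1-p\le2\kappa/n$. The variance is therefore at most $2W$. By Bernstein's inequality, (i) fails for $A$ with probability at most $e^{-W/2^{11}}$.

For a fixed $U$, the count $N$ in (ii) is binomial with mean at most $\mu=2|U|D/n$. Hence $\mathbb E[2^N]\le e^\mu\le2^{2\mu}$. By Markov's inequality, (ii) fails for $U$ with probability at most $2^{-W/100}\le e^{-W/2^{11}}$.

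A union bound over the sets, together with (4), finishes the proof. ∎

### 6.4 Main Argument

The central lemma is deterministic and holds for every interleaving.

**Lemma 6.5.** *Suppose that $\|y(s)\|\ge\lambda\ge2^{19}$, that this imbalance is attained at rank $k$, and that $(s,k,\lambda)$ is typical. Then $s>D$ and*
$$\|y(s-D)\|\ge\|y(s)\|+\frac{D}{8n^2}.$$

*Proof.* Sort the counters by decreasing load at time $s$. Let $S$ consist of the first $k$, and $A$ of the first $k+q$. By Lemma 6.3 and (4),
$$x_i(s)-x_j(s)\ge\frac{\lambda n}{128\kappa}\ge\frac{8D}{n}\qquad\text{for all } i\in S,\ j\notin A.\tag{5}$$
We bound how many of the commits $a+1,\dots,s$ go to $S$.

Call one of these commits *regular* if its increment started after commit $a$ and has number at most $s$. When $a=0$, the first condition is vacuous. At most $n$ commits violate the first condition, since their increments were all in progress at commit $a$. By (1), at most $n$ violate the second. So at most $2n$ commits are irregular. The increments of the regular commits have numbers in $(a,s]$.

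Let $U$ be the set of counters that receive at least $8D/n$ commits in the window, and let $N_U$ be the total that they receive. By (ii),
$$N_U\le2n+\frac{4|U|D}{n}+\frac W{100}\le 2n+\frac{N_U}{2}+\frac{W}{100}.$$
Hence $N_U\le4n+W/50$.

Now take a regular commit with target $i\in S$ and other sample $j\notin A$. It read a value at least $x_i(a)$ from $i$ and a value at most $x_j(s)$ from $j$. Since it chose $i$, (5) gives
$$x_i(a)\le x_j(s)\le x_i(s)-8D/n.$$
Thus $i\in U$, and there are at most $N_U$ such commits.

Every other regular commit to $S$ has both samples in $A$. By (i) and (4), the number of commits that $S$ receives in the window is at most
$$\Big(\frac{k+q}{n}\Big)^2(s-a)+\frac W{20}+\frac W{50}+6n\le\Big(\frac{k+q}{n}\Big)^2(s-a)+\frac{3W}{32}.$$

We claim that $((k+q)/n)^2\le k/n-7\kappa/(32n)$. Put $z=\kappa/n\le1/2$. If $k\le n/2$, the left side is at most $(5z/4)^2\le25z/32$. Otherwise it is at most $(1-3z/4)^2\le1-z-7z/32$. This proves the claim.

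Subtracting the fair share $k(s-a)/n$ of $S$, we obtain
$$y_S(s)-y_S(a)\le-\frac{7\kappa(s-a)}{32n}+\frac{3W}{32}.\tag{6}$$
If $a=0$, the left side equals $\|y(s)\|B(k)\ge\lambda n/4>W$, which contradicts (6). So $a=s-D>0$, and (6) becomes $y_S(a)\ge y_S(s)+W/8$. Dividing by $B(k)\le n\kappa$ gives
$$\|y(a)\|\ge\|y(s)\|+\frac{W}{8n\kappa}=\|y(s)\|+\frac{D}{8n^2}.\qquad∎$$

To obtain a bound independent of $t$, we discount the past. Define
$$\Lambda(t)=\max_{0\le s\le t}\Big(\|y(s)\|-\frac{t-s}{10n^2}\Big),$$
with $\Lambda(t)=0$ if time $t$ is never reached.

**Lemma 6.6.** *Let $C_0=2^{27}$. For every $t$ and every $\lambda\ge1$, we have $\Pr[\Lambda(t)\ge C_0\lambda]\le e^{-\lambda n}$.*

*Proof.* Put $\lambda_s=C_0\lambda+(t-s)/(10n^2)$. Suppose that $\Lambda(t)\ge C_0\lambda$, and let $s$ attain the maximum. Then $\|y(s)\|\ge\lambda_s$. Let $k$ be a rank at which $\|y(s)\|$ is attained.

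If $(s,k,\lambda_s)$ were typical, Lemma 6.5 would show that moving from $s$ to $s-D$ gains at least $D/(8n^2)$ in imbalance. The discount grows by only $D/(10n^2)$, which contradicts the choice of $s$.

So one of the deterministic triples $(s,k,\lambda_s)$ is not typical. By Lemma 6.4, this has probability at most
$$n2^{n+1}\sum_{d\ge0}\exp\Big(-32\lambda n-\frac{d}{10\cdot2^{22}n}\Big)\le n^22^{n+27}e^{-32\lambda n}\le e^{-\lambda n}.\qquad∎$$

Since $\|y(t)\|\le\Lambda(t)$, Theorem 6.2 follows from (2).

**From Loads to Reads.** The next lemma limits how quickly the adversary can inflate a counter after learning that it will be probed.

**Lemma 6.7.** *Under a strong adversary, suppose a probe draws index $i$ at time $a$ and reads value $v$ at time $b$. There is a random variable $\xi\ge0$, determined when the probe finishes, such that*
$$x_i(a)\le v\le x_i(a)+\xi+4(b-a)/n.$$
*Conditioned on the execution before the draw, $\mathbb E[\xi]\le8$ and $\Pr[\xi>73]\le1/16$.*

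*Proof.* Let $P$ be the number of increments in progress at the draw that have $i$ as a sample. Since $i$ is uniform, $\mathbb E[P]\le2$, and so $\Pr[P>64]\le1/32$.

Let $N(d)$ be the number of increments that sample $i$ among the next $d$ to start. Their pairs are independent of $i$ and of the past. Since $(1+2/n)2^{-4/n}\le1$, the process $2^{N(d)-4d/n}$ is a supermartingale.

Let $d^*$ be the number of increments that start during the probe, and let $M=\max_{0\le d\le d^*}(N(d)-4d/n)$. Ville's inequality gives $\Pr[M\ge z]\le2^{-z}$. Hence $\mathbb E[M]\le2$ and $\Pr[M>5]\le1/32$.

We have $x_i(a)\le v\le x_i(a)+P+N(d^*)$, and $d^*\le b-a+n$ by (1). So $\xi=P+M+4$ has the required properties. For a probe that never finishes, set $\xi=0$. ∎

Call a probe *good* if two conditions hold. First, $\xi\le73$. Second, at the draw, its counter is neither among the $\lfloor n/32\rfloor$ largest nor among the $\lfloor n/32\rfloor$ smallest, with ties ordered by index. Call any other finished probe *bad*.

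Given the past, a probe is bad with probability at most $1/8$. By the Azuma–Hoeffding inequality,
$$\Pr[\text{at least }K/4\text{ probes of a given read are bad}]\le e^{-K/32}.\tag{7}$$
By (3), at any time $s$, every counter outside the two extreme groups satisfies
$$|y_i(s)|\le32\|y(s)\|\ln n.\tag{8}$$
A good probe may still return a heavily inflated value, but only if the adversary lets much time pass.

**Lemma 6.8.** *Suppose a $\mathsf{Read}_K$ is linearized at time $t$, and let $\Lambda\ge\max(1,\Lambda(t))$. Then $\mathrm{err}\le2\Lambda n^2$. If fewer than $K/4$ of its probes are bad, then*
$$\mathrm{err}\le\Lambda\big(200\,n\ln n+2n^2e^{-K/32}\big).$$

*Proof.* Let the read span the times $[a,b]$ and return $V$. Let probe $\ell$ draw at time $a_\ell$ and read $v_\ell$ at time $b_\ell$, so that
$$a\le a_1\le b_1\le a_2\le\dots\le b_K\le b.$$
If $V\in[a,b]$ there is nothing to prove.

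*Case 1: $V<a$.* Here $t=a$. Loads never decrease, so (3) gives $v_\ell\ge a/n-\Lambda n$ for all $\ell$. Hence $\mathrm{err}\le\Lambda n^2$.

At least $K/2$ probes have $nv_\ell\le V$. If fewer than $K/4$ probes are bad, one of these is good. Its value is at least the $(\lfloor n/32\rfloor+1)$-th smallest load at time $a_\ell$, and this order statistic never decreases. Applying (8) at time $a$ gives $V\ge a-32\Lambda n\ln n$.

*Case 2: $V>b$.* Here $t=b$, so
$$\|y(s)\|\le\Lambda+\frac{V-s}{10n^2}\qquad\text{for all }s\le b.\tag{9}$$
Call probe $\ell$ *high* if $nv_\ell\ge V$. At least $K/2$ probes are high. For a high probe, (3) and (9) give $V\le b_\ell+\Lambda n^2+(V-b_\ell)/10$, that is,
$$V-b_\ell\le\tfrac{10}{9}\Lambda n^2.\tag{10}$$
This proves the first assertion.

Put $\Delta=32\Lambda n\ln n+73n$. If $V-b\le4\Delta$, then $\mathrm{err}\le200\Lambda n\ln n$ and we are done. So assume $V-b>4\Delta$.

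For a probe that is both high and good, Lemma 6.7, (8) and (9) give
$$V-a_\ell\le\Delta+\frac{3.2\ln n}{n}(V-a_\ell)+4(b_\ell-a_\ell).$$
Each of the first two terms on the right is at most $(V-a_\ell)/4$, the second because $n\ge64$. Hence $b_\ell-a_\ell\ge(V-a_\ell)/8$, and therefore
$$V-b_\ell\le\tfrac78(V-a_\ell).\tag{11}$$
More than $K/4$ probes are both high and good. Apply (10) to the first of them and (11) to the others. The distance from the current time to $V$ never increases during the read, so
$$V-b\le\tfrac{10}9\Lambda n^2\big(\tfrac78\big)^{K/4-1}\le2\Lambda n^2e^{-K/32}.\qquad∎$$

**Endgame.** It remains to combine the estimates.

*Proof of Theorem 6.1.* Let $\Lambda^*=\max(C_0,\max_{t\in\mathcal T}\Lambda(t))$. Lemma 6.6 and a union bound give $\Pr[\Lambda^*>C_0\lambda]\le e^{-(\lambda-1)n}$ for $\lambda\ge1$. Consequently,
$$\mathbb E[\Lambda^*]\le2C_0,\qquad\Pr[\Lambda^*>2C_0]\le e^{-n},\qquad\mathbb E[(\Lambda^*-2C_0)_+]\le C_0e^{-n}.$$

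For (a), the probability bound follows from (7) and Lemma 6.8 with $\Lambda=\Lambda^*$. The same two results give
$$\mathbb E[X]\le2C_0\big(200n\ln n+2n^2e^{-K/32}\big)+2n^2\big(2C_0e^{-K/32}+C_0e^{-n}\big),$$
which has the required order.

For (b) and (c), let a read draw its single index $i$ at time $a$ and read it at time $b$. Lemma 6.7 gives
$$\mathrm{err}\le n|y_i(a)|+n\xi+3(b-a).\tag{12}$$
The event $a\in\mathcal T$ is decided before the draw. Averaging over $i$ and using (3),
$$\mathbb E\big[(n|y_i(a)|+n\xi)\mathbf 1_{a\in\mathcal T}\big]\le2n\ln n\cdot\mathbb E[\Lambda^*]+8n=O(n\log n).\tag{13}$$
Under a weak adversary $b=a$, which proves (b).

For (c), take $\mathcal T=\{0,\dots,T-1\}$ and sum (12) over the reads in question. By (13), the first two terms contribute $O(Tn\log n)$ in expectation. There are at most $T$ commits, and each falls inside at most $n$ reads. So the terms $b-a$ sum to at most $nT$. ∎

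## 7 Lower Bounds for Adaptive Adversaries

A *$K$-probe procedure* is any randomized implementation of the read that writes nothing and reads at most $K$ counters. Its choice of counters and its output may depend arbitrarily on its coins and on the values it has read. All asymptotics in this section are for $n\to\infty$.

**Theorem 7.1.** *Let $n$ threads perform increments on $n$ counters as in Algorithm 1, and let reads use any $K$-probe procedure.*

*(a) If $K\le\sqrt n$, some weak adversary makes a read have error $\Omega(n\log n)$ with probability at least $1/2-o(1)$.*

*(b) If $1\le K\le\frac15\log_3n$, some strong adversary makes a read have error at least $n^23^{-K}/9$ with probability at least $1/2-o(1)$.*

*In both cases the execution has a single read, and the error occurs before time $n^2$.*

For $K>\frac15\log_3n$ we have $n^23^{-5K}\le n$. The two parts therefore give expected error $\Omega(n\log n+n^23^{-5K})$ against a strong adversary, for all $1\le K\le\sqrt n$. This matches Theorem 6.1(a) up to the constant in the exponent.

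For each part we build two executions that look the same to the reader but have different counts.

### 7.1 Modeling the Attacks

The adversary keeps a private *clock* $\tau$ and starts increments at the points of a Poisson process of rate $n$. Each ordered pair of samples then arrives independently at rate $1/n$. Unless we say otherwise, an increment runs to completion at once. To *park* an increment is to let it perform both reads and then withhold its commit.

The *bulk* is the set of counters that the adversary has not yet singled out. Put $\theta=n^{-1/2}$ and $g=n^{2/3}$.

We analyze each attack as if threads were unlimited, and then check that $n$ threads suffice with probability $1-o(1)$. The actual adversary abandons the attack if it runs out of threads.

**Lemma 7.2.** *Let loads $z_i$ start at zero, and let the bulk be a shrinking, adapted set of at least $(1-\theta)n$ counters. Suppose that each ordered pair of bulk counters, at rate $1/n$, adds one to a least loaded member of the pair. Suppose also that each bulk counter receives further single units at a predictable rate of at most $\theta$. Then, with probability $1-o(1)$, we have $|z_i(\tau)-\tau|\le g$ for all $\tau\le n$ and all $i$ that have not left the bulk before $\tau$.*

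*Proof.* Let $\Phi=\sum_ie^{\theta(z_i-\tau)}$ and $\Psi=\sum_ie^{-\theta(z_i-\tau)}$, summed over the bulk. The less loaded member of a pair has at most the pair's average term in $\Phi$, and at least its average term in $\Psi$. So the drift of $\Phi$ is at most
$$\big((1+\theta)(e^\theta-1)-\theta\big)\Phi\le3\theta^2\Phi,$$
and the drift of $\Psi$ is at most
$$\big(\theta-(1-\theta)(1-e^{-\theta})\big)\Psi\le3\theta^2\Psi.$$
Removing a counter only lowers both sums. Hence $e^{-3\tau/n}(\Phi+\Psi)$ is a supermartingale started at $2n$. By Ville's inequality, the failure probability is at most $2ne^{3-\theta g}=o(1)$. ∎

We use the following consequence repeatedly. Suppose a counter leaves the bulk at clock $\tau$ and its load is then frozen. On the event of the lemma, it is strictly below every bulk counter from clock $\tau+3g$ on.

### 7.2 Inflating the Probed Counters

*Proof of Theorem 7.1(b).* Let $H=n/4$ and $H_\ell=H3^{-\ell}$. Since $H_K\ge n^{4/5}/4$, we have $g=o(H_K)$.

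In the first execution, the adversary runs the clock to $H$ without interfering and then runs the read alone. Let $x^*$ be the load vector at that moment. With probability $1-o(1)$, every $x_i^*$ is within $g$ of $H$, and the read starts at a time of at least $nH-n^{1.1}$.

In the second execution, the adversary samples $x^*$ by a private simulation and starts the read at clock $0$. Suppose the reader is about to probe its $\ell$-th distinct counter $i$. The clock then stands at $H-H_{\ell-1}$, and the adversary does the following.

1. It removes $i$ from the bulk.
2. It runs the clock to $H-H_\ell$, parking every increment whose target is outside the bulk.
3. It commits exactly $x^*_i-x_i$ of the increments parked at $i$, if this is possible, and lets the reader proceed.

A repeated probe is served at once and returns the same value as before.

Lemma 7.2 applies, because increments with a sample outside the bulk reach a given bulk counter at rate at most $2K/n$. On its event, step 3 needs between $0$ and $H_{\ell-1}+2g$ parked increments.

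After the first $3g$ clock units of step 2, every increment that samples $i$ and a bulk counter is parked at $i$. The number of increments with such samples in that period is Poisson with mean
$$(2-o(1))\big(\tfrac23H_{\ell-1}-3g\big)=\big(\tfrac43-o(1)\big)H_{\ell-1}.$$
So step 3 succeeds for all $\ell$ with probability $1-o(1)$.

Every parked increment has a sample outside the bulk. The number of these increments is dominated by a Poisson variable of mean
$$\sum_{\ell\ge1}2\ell\cdot\tfrac23H_{\ell-1}=3H=3n/4.$$
Thus $n$ threads suffice with probability $1-o(1)$.

Couple the two executions by using the same $x^*$ and the same coins for the reader. With probability $1-o(1)$, both reads return the same value and the second ends by time $n(H-H_K)+n^{1.1}$. Their errors then sum to at least
$$nH_K-2n^{1.1}=\big(\tfrac14-o(1)\big)n^23^{-K}.$$
One of the two adversaries therefore has the stated property. ∎

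### 7.3 Hiding Increments from the Reader

We now hide $\Omega(n\log n)$ extra increments in a few counters, while leaving all other loads exactly as they were.

*Proof of Theorem 7.1(a).* Let $L=\lfloor\frac14\log_4n\rfloor$. For $0\le j\le L$, put
$$k_j=4^j,\qquad h_j=\frac{n}{4k_j},\qquad\tau_j=h_0+\dots+h_{j-1},$$
and let $\tau^*=h_0+\dots+h_L$. Then $g=o(h_j)$ and $\tau^*\le\tau_j+\frac43h_j$. In particular, $\tau^*\le n/3$.

Choose disjoint sets $Y_0,\dots,Y_L$ of sizes $k_0,\dots,k_L$ uniformly at random. Their union $Z$ has size at most $2n^{1/4}$.

*Phase $j$* is the clock interval $[\tau_j,\tau_j+h_j)$. During it, the counters in $Y_j$ are *current*, those in earlier sets are *retired*, and the rest form the bulk. Let $o_j$ be the number of retired counters and $r_j$ the size of the bulk. An increment is *mixed* if it has one current sample and one bulk sample. The *critical interval* of the phase is
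$$Q_j=\big[\tau_j+\tfrac34h_j,\ \tau_j+\tfrac78h_j\big).$$

**The Two Adversaries.** In phase $j$, both adversaries park every increment with a current target until a *release*. At the release they commit all parked increments, and they park no more in that phase. They differ as follows.

- *Early* releases at the start of $Q_j$. Each mixed increment that starts in $Q_j$ performs its reads at once and commits $3g$ later.
- *Late* releases at the end of $Q_j$. During $Q_j$ it also starts extra increments, called *decoys*, at rate $\gamma_jn$, where $\gamma_j=2k_j/(r_j+2o_j)$.

Late schedules the decoys as follows. A decoy with two bulk samples performs its first read at once and its remaining steps $3g$ later. A decoy with one bulk sample and one retired sample performs both reads at once and commits $3g$ later. All other decoys are handled like ordinary increments.

Call the increments postponed by $3g$ *delayed*. They all finish within their phase. At clock $\tau^*$, each adversary runs the read alone. Both adversaries are weak, because every increment performs its first read immediately after drawing its samples.

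**The Coupling.** The *mark* of a delayed increment is its first bulk sample. Under Early, delayed increments with a given mark start at rate $2k_j/n$ during $Q_j$. Under Late, the rate is $\gamma_j(r_j+2o_j)/n$, which is the same.

Let $\Xi$ be the Poisson process of start clocks and marks of delayed increments. Let $\Pi$ be the process of non-decoy increments, omitting the mixed ones in critical intervals. Given the sets $Y_j$, the processes $\Pi$ and $\Xi$ are independent in each execution, and their laws are the same in both. We may therefore give both executions the same sets, the same $\Pi$ and the same $\Xi$.

From these data, define reference loads $z$ on the bulk by four rules.

1. A point of $\Pi$ with two bulk samples performs a two-choice step on $z$.
2. A mixed point of $\Pi$ in phase $j$, before $Q_j$, compares its bulk sample with the $z$-load that its current sample had at $\tau_j$. The bulk sample gains one if Algorithm 1 would choose it.
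3. Any other point of $\Pi$ with exactly one bulk sample adds one to that sample.
4. A point of $\Xi$ adds one to its mark, $3g$ later.

Reveal each point of $\Xi$ only when it takes effect. Then Lemma 7.2 applies to $z$, with extra rate at most $4|Z|/n\le\theta$.

Each counter of $Y_j$ appears in a Poisson number of mixed increments during $[\tau_j+3g,\tau_j+\frac34h_j)$, with mean $(\frac32-o(1))h_j$. With probability $1-o(1)$, all these numbers are at least $1.4h_j$ and the conclusion of Lemma 7.2 holds. Assume both.

We claim that the bulk loads equal $z$ throughout both executions. We argue by induction over the steps in chronological order. If the claim has held so far, then we have three facts.

- Until its release, a current counter keeps its $z$-load from clock $\tau_j$. From $\tau_j+3g$ until the release, it is below every bulk counter.
- After its release, the load of that counter is therefore at least $\tau_j-g+1.4h_j>\tau^*+g$. From then on it is above every bulk counter.
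- A decoy with two bulk samples that starts at clock $\tau$ first reads a value at most $\tau+g$, and then a value at least $\tau+2g$. So it targets its first sample.

It follows that every delayed increment targets its mark. Under Late, the mixed increments in $Q_j$, including the mixed decoys, target current counters and do not affect the bulk. Every point of $\Pi$ acts on the bulk according to rules 1–3. This completes the induction.

**Threads.** The increments parked in phase $j$ all have a current sample. Their number is dominated by a Poisson variable of mean $2(1+\gamma_j)k_jh_j=(\frac12+o(1))n$.

The delayed increments in progress at any moment started within a clock interval of length $3g$. Such an interval contains $O(gn^{1/4})=o(n)$ points of $\Xi$ in expectation. Cover $[0,\tau^*]$ by intervals of this length and apply Poisson tail bounds. It follows that $n$ threads suffice with probability $1-o(1)$.

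**Endgame.** By clock $\tau^*$, every increment has committed. The two final counts are Poisson variables with variance at most $n^2$, and their means differ by
$$\sum_{j=0}^L\gamma_jn\cdot\frac{h_j}{8}=\Big(\frac1{16}+o(1)\Big)(L+1)\,n.$$
By Chebyshev's inequality, each count is within $n\sqrt{\ln n}$ of its mean with probability $1-o(1)$. The counts then differ by $\Omega(n\log n)$, and both are below $n^2$.

Under Early, the joint law of the final loads and $Z$ is invariant under permutations of the counters. Condition on the values probed so far and on those probes having missed $Z$. A new probe then hits $Z$ with probability at most $|Z|/(n-K)$. So the reader misses $Z$ altogether with probability $1-O(n^{-1/4})$.

Give the reader the same coins in both executions. With probability $1-o(1)$, it sees the same values and returns the same answer, so its two errors sum to $\Omega(n\log n)$. One of the two adversaries therefore has the stated property. ∎

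This construction also shows that Theorem 6.2 is tight for all set sizes up to $n/2$ simultaneously. At the end of Early, with probability $1-o(1)$, each counter in $Y_j$ has excess at least
$$\big(1.4-\tfrac43\big)h_j-g-\sqrt{\ln n}\ge h_j/16.$$
Hence $Y_0\cup\dots\cup Y_j$ has excess at least $(j+1)n/64$. Since $F_k$ is concave in $k$ and $F_n=0$, we have $F_k\ge F_{k'}/2$ whenever $k'\le k\le n/2$. Thus $F_k=\Omega(n\log(k+1))$ for all $1\le k\le n/2$.

## 8 Conclusions and Future Work

At any fixed time, and over exponentially long executions, the MultiCounter does not need an oblivious scheduler. Its original read has expected error $O(n\log n)$ against a weak adversary. A median of $\Theta(\log n)$ probes achieves the same error with high probability against a strong one. For the increment of Algorithm 1 and read-only procedures with at most $\sqrt n$ probes, neither the error nor the number of probes can be improved by more than a constant factor.

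Our constants are large, and we have not tried to optimize them. The exact rate at which the error decays with $K$ remains open. It is also open whether a different constant-time increment allows accurate constant-time reads against a strong adversary, and whether the barrier argument extends to MultiQueues.
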